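\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.05in,top=.91in,bottom=.93in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Vhier}{V_{\mathrm{hier}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}

\title{\bfseries A Short Proof of the Variance Limit for\\Symmetric Binary Markov Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a stationary symmetric binary Markov source with flip probability $0<p<1/2$ under Hamming distortion. Krishnamachari proved that the variance per symbol of its block tilted information has a positive limit at each distortion $0<D<1/2$ where the rate--distortion function is differentiable. We give a shorter proof of the full theorem. Convergence and positivity both follow from estimating one quantity, the martingale increment of the tilted information across a window of symbols. The constant in the error bound at a fixed multiplier improves from $1+\sqrt2$ to $\sqrt3$. Under the same assumptions, the argument also gives a central limit theorem and a second-order coding converse. We do not prove matching achievability.
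\end{abstract}

\section{Introduction}
A binary Markov source that rarely flips still produces some paths with more flips than others, and these paths are not equally easy to compress. Suppose a long path is disclosed a few symbols at a time. How much does each new group of symbols change our forecast of the cost of describing the whole path?

Tilted information makes this cost precise. For a block $X^K$ of $K$ source symbols and an allowed error fraction $D$, it is a random variable $\jmath_K(X^K,D)$ whose mean is the rate--distortion function of the block. If independent copies of the block are compressed together, its variance determines the second-order term in the coding rate \cite{ik,kv}. Krishnamachari \cite{bk} studied the sequence
\[
 v_K(D)=\frac1K\Var\jmath_K(X^K,D),\qquad K=1,2,\ldots,
\]
for a symmetric chain with flip probability $0<p<1/2$. His main theorem \cite[Thm.~8]{bk} shows that it has a positive limit whenever $0<D<1/2$ and the rate--distortion function $R$ of the chain is differentiable at $D$. The difficulty is that $\jmath_K$ depends on an optimal reproduction law on $2^K$ words, for which no general formula is known.

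\paragraph{The window construction.}
Divide a long block into windows of $k$ consecutive positions. Disclosing one window changes the conditional expectation of the tilted information by a martingale increment. The variance is the sum of the squared $L^2$ norms of these increments. We show that each increment is within a bounded $L^2$ distance of the centered tilted information of its own window, taken at the same distortion multiplier. We also show that for $k=3$ and a positive multiplier its norm is bounded away from zero. Neither bound depends on the position of the window or the length of the block. The first gives convergence and the second gives positivity.

\paragraph{Results.}
Lemmas~\ref{lem:window} and~\ref{lem:three} are the two window estimates. Theorem~\ref{thm:main} deduces every assertion of \cite[Thm.~8]{bk}, with a smaller error constant. The proof is complete in Sections~\ref{sec:setup} and~\ref{sec:limit} and assumes no result of \cite{bk}. Table~\ref{tab:compare} lists the steps it replaces. Proposition~\ref{prop:converse} is a by-product. It extends the second-order converse of \cite[Prop.~10]{bk}, proved there up to Gray's critical distortion \cite{gray}, to every $0<D<1/2$ at which $R$ is differentiable.

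\begin{table}[htbp]\centering\small
\caption{The four parts of the variance theorem and their proofs.}\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{.25\linewidth}@{}}\toprule
Part & Proof in \cite{bk} & Proof here\\\midrule
Limit exists & Compare across a cut, sum the errors over doublings, and show that all dyadic limits agree. & One window and Pythagoras' theorem.\\\addlinespace
Limit is positive & Bound the gain at a cut below by endpoint correlations of optimal channels and above by a covariance. Control the correlations by telescoping, then sum over pairs of lengths. & One three-symbol window and the same identity.\\\addlinespace
Slopes converge & Uniform approximation of the penalized objective, then compactness. & Difference quotients.\\\addlinespace
Slope is nonzero & A Doob martingale for the distance, Hoeffding's lemma, and an entropy inequality. & Expansion of one product.\\\bottomrule
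\end{tabularx}
\end{table}

\paragraph{Relation to prior work.}
The theorem is due to Krishnamachari, and his is the only earlier proof we know. We retain three ideas from it and prove each where it is needed. Complement symmetry makes tilted information a function of the flips. Two optimality tests and the inequality $z^2\le e^z+e^{-z}-2$ compare the optimizers for two source laws \cite[Lemma~7]{bk}. Finally, a flip can be made fair while the old reproduction law is kept as a trial law \cite[App.~B.2]{bk}. What we add is the projection onto a window and the use of three consecutive fair flips. These isolate two symbols, so an explicit two-symbol gain replaces the analysis of long optimal channels.

The remaining tools are classical. The variational description of the rate is in Berger \cite{berger} and Blahut \cite{blahut}, and the ratio form of its optimality test is familiar from log-optimal investment \cite{bellcover}. Wehr and Aizenman \cite{wa} used orthogonality and local changes of the random input to bound the variance of nearly additive quantities from below. Our Cauchy--Schwarz step is that of the Chapman--Robbins bound \cite{cr}. The product expansion in the last step is the high-temperature expansion for an Ising chain.

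\section{Block rate, scores, and flips}\label{sec:setup}
Fix $0<p<1/2$ and put $\rho=1-2p$. We write the symbols as $\pm1$. Let $\xi_1,\xi_2,\ldots$ be independent signs, with $\xi_1$ fair and $\Prb(\xi_i=-1)=p$ for $i\ge2$. The source is $X_i=\xi_1\cdots\xi_i$. For $i\ge2$ the sign $\xi_i=X_{i-1}X_i$ records whether a flip occurs, and $X^n$ has law
\begin{equation}
 P_n(x)=2^{-n}\prod_{i=2}^n(1+\rho x_{i-1}x_i).\label{eq:law}
\end{equation}
Expectations without a subscript and the $L^2$ norm $\|\cdot\|$ refer to this source.

Let $d$ be Hamming distance. The block rate $r_n(D)$ is the minimum of $I(X^n;Y^n)/n$, in bits, subject to $\E d(X^n,Y^n)\le nD$. It is convex, nonincreasing, and zero at $D=1/2$. The rate of the chain is $R(D)=\lim_n r_n(D)=\inf_n r_n(D)$ \cite{berger}.

\subsection{The score of a source law}
For a multiplier $\tau\ge0$ and a reproduction law $q$ on $\{\pm1\}^n$, put $t=\tanh(\tau/2)$ and
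\begin{equation}
 Z_q(x)=\sum_yq(y)e^{-\tau d(x,y)}=(1+t)^{-n}\sum_yq(y)\prod_{i=1}^n(1+tx_iy_i).\label{eq:Z}
\end{equation}
These positive functions form a compact convex set. For a source law $\mu$ of full support, strict convexity shows that exactly one of them minimizes $\E_\mu[-\ln Z_q]$. Denote it by $Z^\mu$, and call $-\ln Z^\mu$ the \emph{score} of $\mu$. Among the functions \eqref{eq:Z} it is characterized by the test
\begin{equation}
 \E_\mu[Z_q/Z^\mu]\le1\qquad\text{for every }q.\label{eq:test}
\end{equation}
Necessity follows by differentiating along the segment from $Z^\mu$ to $Z_q$, and sufficiency by Jensen's inequality. By linearity it is enough to test point masses $q$. For a product source and a product candidate this test factors. Hence \emph{the score of a product law is the sum of the scores of its factors}.

Write $\ell_n$ for the score of $P_n$, and define
\[
 F_n=\E\ell_n(X^n),\qquad \omega_n(\tau)=\sqrt{\Var\ell_n(X^n)/n}.
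\]
We suppress $\tau$ when it is fixed, and set $\ell_0=F_0=0$ for an empty block.

Uniqueness has two consequences. First, $\ell_n(-x)=\ell_n(x)$, so \emph{the score of a segment depends only on the flips inside it}. Second, $\ell_n$ and $\omega_n$ are continuous in $\tau\ge0$, because along a convergent sequence of multipliers every limit point of optimal laws $q$ is optimal.

\subsection{From scores to tilted information}
We use the standard duality \cite{berger,blahut}. The number $F_n$ is the minimum of $(\ln2)I(X^n;Y^n)+\tau\E d(X^n,Y^n)$ over all channels, and the output law of a minimizing channel minimizes $\E[-\ln Z_q]$. In particular,
\begin{equation}
 (\ln2)\,r_n(D)\ge F_n/n-\tau D\qquad\text{for every }\tau\ge0.\label{eq:dual}
\end{equation}
For $0<D<1/2$, choose any $\tau_n\ge0$ such that $-\tau_n/\ln2$ is a supporting slope of $r_n$ at $D$. Equality holds in \eqref{eq:dual} at this multiplier. The tilted information is defined from the score at $\tau_n$, and
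\begin{equation}
 \jmath_n(x,D)=\frac{\ell_n(x)-n\tau_nD}{\ln2},\qquad v_n(D)=\frac{\omega_n(\tau_n)^2}{(\ln2)^2}.\label{eq:v}
\end{equation}

\section{The variance limit}\label{sec:limit}
\subsection{Two estimates for one window}
Fix $\tau\ge0$ and a window $W=\{a+1,\ldots,a+k\}\subseteq\{1,\ldots,n\}$. For a function $g$ of $X^n$, put
\[
 \Pi_Wg=\E[g\mid\xi_1,\ldots,\xi_{a+k}]-\E[g\mid\xi_1,\ldots,\xi_a].
\]
This is an orthogonal projection, and disjoint windows have orthogonal ranges. By independence, $\Pi_Wg=g-\E g$ if $g$ depends only on $(\xi_i)_{i\in W}$, and $\Pi_Wg=0$ if $g$ depends only on the other signs.

\begin{lemma}[The increment is close to the window score]\label{lem:window}
For every window $W$ of length $k$,
\[
 \Pi_W\ell_n=\ell_k(X_W)-F_k+\Pi_W\Delta_W,\qquad\text{where }\|\Delta_W\|^2\le3\rho .
\]
\end{lemma}
\begin{proof}
Let $\mu=P_a\otimes P_k\otimes P_{n-a-k}$. Since scores add for a product law,
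\[
 \Delta_W:=\ln(Z^\mu/Z^{P_n})=\ell_n(X^n)-\ell_a(X_1^a)-\ell_k(X_W)-\ell_{n-a-k}(X_{a+k+1}^n).
\]
The projection annihilates the scores of the two outer segments and centers the score of the window. This proves the identity. By \eqref{eq:law}, $P_n\le(1+\rho)^2\mu$. The tests \eqref{eq:test} for $P_n$ and for $\mu$ therefore give
\[
 \E e^{\Delta_W}\le1,\qquad \E e^{-\Delta_W}\le(1+\rho)^2\,\E_\mu e^{-\Delta_W}\le(1+\rho)^2 .
\]
Using $z^2\le e^z+e^{-z}-2$, we get $\|\Delta_W\|^2\le(1+\rho)^2-1\le3\rho$.
\end{proof}

Let $J_0=\E\ln(1+\rho X_1X_2)$. This is the mutual information of two adjacent symbols in nats, so $J_0>0$.

\begin{lemma}[Three symbols give a nonzero increment]\label{lem:three}
For every window $W$ of length three,
\[
 \|\Pi_W\ell_n\|\ge(1-\rho^2)^{3/2}J_0\,t^2 .
\]
\end{lemma}
\begin{proof}
Make the signs $\xi_{a+1},\xi_{a+2},\xi_{a+3}$ fair. The source law becomes $\mu=P_a\otimes P_1\otimes P_1\otimes P_b$, where $b=n-a-2$. We have
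\[
 \E_\mu\ell_n\ge F_a+2F_1+F_b,\qquad \E\ell_n\le F_a+F_2+F_b .
\]
The first inequality holds because its right side is the minimum mean score under $\mu$. The second uses the product of the optimal reproduction laws at lengths $a,2,b$ as a trial law for $P_n$. On subtraction the long segments cancel, leaving $\E_\mu\ell_n-\E\ell_n\ge2F_1-F_2$.

The one-symbol score is even, so \eqref{eq:Z} gives $F_1=\ln(1+t)$. For two symbols the trial law $q=P_2$ gives $Z_q(x)=(1+\rho t^2x_1x_2)/(1+t)^2$. By concavity of the logarithm,
\[
 2F_1-F_2\ge\E\ln(1+\rho t^2X_1X_2)\ge t^2J_0 .
\]

The density $g=\mu/P_n=\prod_{i\in W,\,i\ge2}(1+\rho\xi_i)^{-1}$ satisfies $\Pi_Wg=g-1$. Each of its at most three independent factors has second moment $(1-\rho^2)^{-1}$. Thus
\[
 t^2J_0\le\E[(g-1)\ell_n]=\E[g\,\Pi_W\ell_n]\le(1-\rho^2)^{-3/2}\|\Pi_W\ell_n\|.\qedhere
\]
\end{proof}

\subsection{Convergence and positivity}
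\begin{theorem}[Variance limit]\label{thm:main}
For the stationary symmetric chain with $0<p<1/2$, the functions $\omega_k$ converge to a continuous function $\omega_\infty$ on $[0,\infty)$ with $\omega_\infty(0)=0$. For all $k\ge1$ and $\tau\ge0$,
\begin{equation}
 |\omega_k(\tau)-\omega_\infty(\tau)|\le\sqrt{\frac{3\rho}k},\qquad
 \omega_\infty(\tau)\ge\frac{(1-\rho^2)^{3/2}J_0}{\sqrt3}\tanh^2\frac\tau2 .\label{eq:main}
\end{equation}
If $0<D<1/2$ and $R$ is differentiable at $D$, then $\tau(D)=-(\ln2)R'(D)$ is positive and
\begin{equation}
 \Vhier(D):=\lim_{K\to\infty}v_K(D)=\frac{\omega_\infty(\tau(D))^2}{(\ln2)^2}>0 .\label{eq:fixed}
\end{equation}
\end{theorem}
\begin{proof}
Divide $n=mk$ positions into $m$ windows of length $k$. The increments $\Pi_W\ell_n$ are orthogonal and sum to $\ell_n-F_n$, so
\begin{equation}
 \sqrt k\,\omega_{mk}=\Big(\frac1m\sum_W\|\Pi_W\ell_n\|^2\Big)^{1/2}.\label{eq:rms}
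\end{equation}
By Lemma~\ref{lem:window}, each of the $m$ norms is within $\sqrt{3\rho}$ of $\sqrt k\,\omega_k$. The same is then true of their root mean square, which gives
\begin{equation}
 |\omega_{mk}-\omega_k|\le\sqrt{3\rho/k}.\label{eq:multiple}
\end{equation}
Exchanging $m$ and $k$ yields $|\omega_m-\omega_k|\le\sqrt{3\rho/m}+\sqrt{3\rho/k}$. The sequence is uniformly Cauchy, so it has a continuous limit. This limit vanishes at $\tau=0$, where all scores are zero. Letting $m\to\infty$ in \eqref{eq:multiple} gives the first bound in \eqref{eq:main}. Lemma~\ref{lem:three} and \eqref{eq:rms} with $k=3$ give the second.

Now let $R$ be differentiable at $D\in(0,1/2)$. For small $h>0$, convexity gives
\[
 \frac{r_K(D)-r_K(D-h)}h\le-\frac{\tau_K}{\ln2}\le\frac{r_K(D+h)-r_K(D)}h .
\]
Let $K\to\infty$ and then $h\to0$ to obtain $\tau_K\to\tau(D)$. Equation~\eqref{eq:v} and uniform convergence identify the limit in \eqref{eq:fixed}.

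It remains to show that $\tau(D)>0$. Since $R$ is convex and $R(1/2)=0$, it suffices to show $R(D)>0$. A product of an odd number of source symbols has mean zero. For $i_1<j_1<\cdots<i_s<j_s$, independence of the flips gives $\E\prod_l X_{i_l}X_{j_l}=\prod_l\rho^{j_l-i_l}$. Such an index set is determined by the positions $i_l$ and one gap $j_l-i_l\ge1$ for each. Expanding the product therefore gives, for every word $y$,
\[
 \E\prod_{i=1}^n(1+tX_iy_i)\le\Big(1+t^2\sum_{j\ge1}\rho^j\Big)^n\le\exp\frac{n\rho t^2}{1-\rho}.
\]
By Jensen's inequality, $F_n\ge-\ln\E Z^{P_n}$. Equations~\eqref{eq:Z} and~\eqref{eq:dual} now give, for every $\tau\ge0$,
\[
 (\ln2)R(D)\ge\ln(1+t)-\frac{\rho t^2}{1-\rho}-\tau D .
\]
As $\tau\downarrow0$ the right side is $(1/2-D)\tau+O(\tau^2)$, which is positive for small $\tau$.
\end{proof}

\paragraph{The explicit lower bound.}
A separate corollary \cite[Cor.~9]{bk} gives a different lower bound on $\omega_\infty$. At fixed $p$ it has order $\tau^4$ as $\tau\to0$, compared with $\tau^2$ in \eqref{eq:main}. At fixed $\tau>0$ it is the stronger bound as $p\to0$. Neither bound implies the other.

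\section{A coding converse and what remains}\label{sec:converse}
Lemma~\ref{lem:window} approximates the centered score itself, so it also determines its limiting distribution. Let $R^*(n,D,\epsilon)$ be the least value of $(\log_2M)/n$ for which some set of $M$ words covers $X^n$ within distance $nD$ with probability at least $1-\epsilon$. Write $Q$ for the standard normal upper tail and $J_n=\jmath_n(X^n,D)$ for $n\ge1$.

\begin{proposition}[Gaussian limit and converse]\label{prop:converse}
Let $0<p<1/2$, and let $R$ be differentiable at $D\in(0,1/2)$. Then $(J_n-\E J_n)/\sqrt n$ converges in distribution to a centered normal law of variance $\Vhier(D)$. For every $0<\epsilon<1$,
\[
 \liminf_{n\to\infty}\sqrt n\,\big(R^*(n,D,\epsilon)-R(D)\big)\ge\sqrt{\Vhier(D)}\,Q^{-1}(\epsilon).
\]
\end{proposition}
Appendix~\ref{app:clt} gives the proof. This is the distributional result asked for in \cite[Sec.~6]{bk}, and it establishes the lower half of the dispersion conjecture \cite[Conj.~1]{bk}. The upper half requires codes that attain the same coefficient. We do not construct them, and we do not decide whether $R$ has interior corners.

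\appendix
\section{Proof of the Gaussian limit and the converse}\label{app:clt}
\paragraph{Approximation by independent windows.}
Fix $k$ and work at the multiplier $\tau_n$, which converges to $\tau(D)$. Divide the block into $m=\lfloor n/k\rfloor$ windows of length $k$ and at most one shorter window. Let $S_n$ be the sum of $\ell_k(X_W)-F_k$ over the full windows. The errors $\Pi_W\Delta_W$ in Lemma~\ref{lem:window} are orthogonal. By \eqref{eq:Z}, the score of any of these windows lies in $[0,k\tau_n]$. Hence
\[
 \|\ell_n-F_n-S_n\|\le\sqrt{3\rho(m+1)}+k\tau_n .
\]
The terms of $S_n$ use disjoint sets of flips. They are independent, centered, and bounded uniformly in $n$, with variance $k\,\omega_k(\tau_n)^2$. By Lindeberg's theorem, $S_n/\sqrt n$ tends to a centered normal law of variance $\omega_k(\tau(D))^2$. For real $s$ it follows that
\[
 \limsup_{n\to\infty}\Big|\E e^{\mathrm is(\ell_n-F_n)/\sqrt n}-e^{-s^2\omega_k(\tau(D))^2/2}\Big|\le|s|\sqrt{3\rho/k}.
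\]
Letting $k\to\infty$ and using \eqref{eq:v} proves the Gaussian limit.

\paragraph{The coding inequality.}
We use the converse of Kostina and Verd\'u \cite[Thm.~7]{kv}, which here follows from \eqref{eq:test}. Let $q$ be uniform on a code of size $M$ with excess-distortion probability at most $\epsilon$. Whenever $X^n$ is covered, $Z_q/Z^{P_n}\ge2^{J_n}/M$. Markov's inequality gives
\[
 \Prb\{J_n\ge\log_2(nM)\}\le\epsilon+1/n .
\]
Suppose such codes satisfy $\log_2M\le nR(D)+c\sqrt n$ for a real $c$ and infinitely many $n$. Since $\E J_n=nr_n(D)\ge nR(D)$, the Gaussian limit forces $Q\big(c/\sqrt{\Vhier(D)}\big)\le\epsilon$. Thus $c\ge\sqrt{\Vhier(D)}\,Q^{-1}(\epsilon)$, which proves the proposition.\qed

\end{document}
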